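# Lifting Indifference-Zone Guarantees to Good-Selection Guarantees: Sharp Bounds for Sequential Procedures

Claude

*Autonomous unpublished manuscript*

**Abstract**

An indifference-zone guarantee of correct selection is known to imply a guarantee of good selection under distributional conditions that are ill-suited to sequential procedures. For normal observations, we replace these conditions with sample-path conditions that can be checked by inspection. Suppose that $k$ systems have a common variance, the surviving systems are sampled equally, and no system is discarded while it is ahead of the eventual winner. If the error probability is at most $\alpha$ whenever the best system leads by $\delta$, then in every configuration a system lying $\Delta$ below the best is selected with probability at most $2\alpha^\theta$, where $\theta=\min\{1,k\Delta^2/(2(k-1)\delta^2)\}$. The elimination and stopping rules are otherwise arbitrary, and the exponent is optimal for every $k\ge3$ and $\Delta>0$. We extend the bound to adaptive allocation and unequal variances. We also show that monotone stopping rules deliver good selection with no loss in confidence or tolerance.

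# 1 Introduction

Many ranking-and-selection procedures are designed under the indifference-zone formulation of Bechhofer [1954]. They control the probability of correct selection (PCS) only when the best system leads the others by at least $\delta$. Since a user can rarely verify this, it is preferable to control the probability of good selection (PGS), that is, of choosing a system within $\delta$ of the best, in every configuration.

Results that lift the first guarantee to the second go back to Fabian [1962] and include those of Hayter [1994], Nelson and Matejcik [1995], and Guiard [1996]. The most general conditions we know are those of Eckman and Henderson [2018]; see also the review of Hong et al. [2021]. Their main theorem uses Condition (C1): the probability that a system has the highest estimator within a subset does not depend on the means outside that subset. Their Conditions (C6) and (C7) instead require selection probabilities to be monotone in the means.

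They explain that (C1) is unlikely to hold under sequential elimination and that the other two conditions are hard to check. PGS guarantees for sequential procedures have instead been proved one procedure at a time [Sievers, 1972, Chiu, 1977] or by modifying a particular continuation region [Kao and Lai, 1980, Jennison et al., 1982].

This paper asks what the PCS guarantee implies when no such condition is available. It makes three contributions:

1. We prove a finite-sample lifting theorem that assumes no symmetry, monotonicity or invariance of the procedure (Theorem 1).
2. We show that the resulting loss is unavoidable. Under equal sampling, the exponent of $\alpha$ is optimal for every $k\ge3$, and the tolerance must in general grow by a factor of $\sqrt{2(k-1)/k}$ (Proposition 2). Even a standard two-stage procedure incurs a loss (Proposition 1).
3. We prove that every symmetric monotone stopping rule lifts with no loss (Theorem 2).

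Section 2 describes the model. Section 3 gives the general lifting theorem, Section 4 treats monotone stopping rules, and Section 5 concludes. The counterexamples are verified in the Appendix.

# 2 Procedures and Guarantees

There are $k\ge3$ systems with configuration of means $\mu\in\mathbb R^k$ and ordered means $\mu_{[1]}\le\dots\le\mu_{[k]}$. The preference zone is $\mathrm{PZ}(\delta)=\{\mu:\mu_{[k]}-\mu_{[k-1]}\ge\delta\}$. Let $K$ be the selected system. For $\delta>0$ and $\alpha\in(0,1)$, the two goals with parameters $(\delta,\alpha)$ are

$$\mathbb P_\mu(\mu_K=\mu_{[k]})\ge1-\alpha\quad\text{for all }\mu\in\mathrm{PZ}(\delta),\tag{Goal PCS-PZ}$$

$$\mathbb P_\mu(\mu_K>\mu_{[k]}-\delta)\ge1-\alpha\quad\text{for all }\mu.\tag{Goal PGS}$$

Except in Section 4, all observations are independent and those of System $i$ are $\mathcal N(\mu_i,\sigma_i^2)$. The variances are held fixed, but the procedure need not know them.

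A procedure operates in steps $t=1,2,\dots$. In each step it takes finitely many observations from surviving systems and may then discard some systems permanently. Its decisions may depend on the whole history and on an independent random seed. Every system is observed in step 1. The procedure ends when only System $K$ remains, and we assume that this happens almost surely under every configuration. A procedure without elimination simply discards $k-1$ systems in its last step.

We use the following notation:

- $\mathcal F_t$ is the history through step $t$, including the seed.
- $T_i$ is the step in which System $i$ is discarded, with $T_K=\infty$.
- $n_i(t)$ is the *information* on System $i$: its number of observations through step $t$, divided by $\sigma_i^2$.
- $Y_i(t)$ is its sample mean, and $S_i(t)=n_i(t)Y_i(t)$.

These quantities stay constant once sampling of System $i$ ends. We write $\tau_i=n_i(\infty)$ and $W_i=S_i(\infty)$ for the final values. A procedure is *synchronous* if the variances are equal and, in each step, all surviving systems receive the same number of observations.

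# 3 From Goal PCS-PZ to Goal PGS

## 3.1 A Natural Counterexample

Eckman and Henderson [2018] separate the two goals with a procedure that sometimes chooses a poor-looking system on purpose. They raise the possibility that sensible procedures always lift. The following instance of a procedure studied by Hayter [1994] shows that they do not.

**Procedure 1** (three systems). Take $3n$ observations from each system and discard the one with the lowest sample mean. Take $n$ more from each survivor and select the one with the higher overall sample mean.

**Proposition 1.** *Let $\sigma_i=\delta=1$. Procedure 1 achieves Goal PCS-PZ with $\alpha=3e^{-n}$. At $\mu=(1,2/5,0)$, it selects System 3 with probability at least $\alpha^{4/5+o(1)}$ as $n\to\infty$.*

The proof is in Appendix A.1. Any lifting theorem broad enough to cover Procedure 1 must therefore give up some confidence or some tolerance.

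## 3.2 Sufficient Conditions

Fix $\rho>0$ and consider two conditions on sample paths.

*(D1) If $T_i<T_\ell<\infty$, then $\tau_i\le\tau_\ell$.*

*(D2) For every $i\ne K$, we have $Y_K(T_i)\ge Y_i(T_i)$ and $n_K(T_i)\ge\rho\,\tau_i$.*

Condition (D1) says that a system discarded later ends with at least as much information. It is vacuous without elimination. Condition (D2) says that when a system is discarded, the eventual winner looks at least as good and has at least $\rho$ times as much information.

**Theorem 1.** *Suppose a procedure achieves Goal PCS-PZ with parameters $(\delta,\alpha)$ and satisfies (D1) and (D2). Let $\mu$ be any configuration and let $j$ be a system with $\Delta=\mu_{[k]}-\mu_j>0$.*

*(a) We have*
$$\mathbb P_\mu(K=j)\le2(1+\sqrt\rho)\,\alpha^\theta,\qquad\theta=\min\left\{1,\ \frac{\rho}{1+\rho}\,\frac{\Delta^2}{\delta^2}\right\}.$$

*(b) If the procedure is synchronous, then*
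$$\mathbb P_\mu(K=j)\le2\alpha^\theta,\qquad\theta=\min\left\{1,\ \frac{k}{2(k-1)}\,\frac{\Delta^2}{\delta^2}\right\}.$$

For a synchronous procedure, the conditions hold with $\rho=1$ whenever systems are discarded from the bottom of the current ranking. Examples are Procedure 1, successive rejects [Audibert et al., 2010], and the common-variance procedures of Paulson [1964], Tamhane [1980], and Frazier [2014]. Their boundaries may be replaced by any data-dependent ones that still achieve Goal PCS-PZ.

Part (a) also covers any adaptive allocation rule without elimination, provided the selected system has the highest sample mean and at least $\rho$ times the information of each rival. Summing over $j$ gives PGS guarantees.

**Corollary 1.** *Under the hypotheses of Theorem 1, Goal PGS holds with parameters*
$$\left(\delta\sqrt{1+1/\rho},\ \ 2(1+\sqrt\rho)(k-1)\alpha\right).$$
*For a synchronous procedure, it holds with each of*
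$$\left(\delta\sqrt{2(k-1)/k},\ \ 2(k-1)\alpha\right)\qquad\text{and}\qquad\left(\delta,\ \ 2(k-1)\alpha^{k/(2k-2)}\right).$$

In particular, a synchronous procedure satisfying (D2) and designed for Goal PCS-PZ at $(\delta/\sqrt2,\alpha/(2k))$ achieves Goal PGS at $(\delta,\alpha)$. The next result, proved in Appendix A.2, gives matching lower bounds.

**Proposition 2.** *Let $\sigma_i=\delta=1$. In each case below there is a sequence of procedures without elimination that select the highest sample mean, satisfy (D1) and (D2), and achieve Goal PCS-PZ with $\alpha\to0$.*

*(a) Fix $k\ge3$, $\rho\in(0,1]$ and $\Delta>0$. For some $\mu$ and $j$ with $\mu_{[k]}-\mu_j=\Delta$,*
$$\mathbb P_\mu(K=j)\ge\alpha^{\theta'+o(1)},\qquad\theta'=\min\left\{1,\ \frac{\rho}{1+\rho}\,\frac{k-1+\rho}{k-2+\rho}\,\Delta^2\right\}.$$
*When $\rho=1$, the procedures are synchronous.*

*(b) Fix $0<\Delta\le\sqrt2$ and $0<\kappa<\Delta^2/4$. The procedures are synchronous, $k=\alpha^{-\kappa+o(1)}$, and*
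$$\sup_\mu\mathbb P_\mu(\mu_K\le\mu_{[k]}-\Delta)\ge k\,\alpha^{\Delta^2/2+o(1)}.$$

Part (a) with $\rho=1$ matches the exponent of Theorem 1(b) exactly. Letting $k$ grow shows that, for $\rho\le1$, Theorem 1(a) has the best exponent that does not depend on $k$. Letting $\rho$ decrease to zero shows that the information requirement in (D2) cannot be dropped. Part (b) shows that the factor of order $k$ in Corollary 1 cannot be replaced by a smaller power of $k$.

## 3.3 Lifting Goal PCS-PZ

Eckman and Henderson compare $\mu$ with one configuration in the preference zone. We compare it with a mixture of sampling laws, each of which follows a preference-zone configuration only until a stopping time. The mixture is chosen so that all terms linear in the observations cancel.

Changes of measure are standard in bandit lower bounds [Mannor and Tsitsiklis, 2004, Kaufmann et al., 2016]. Degenne and Koolen [2019] use mixtures of alternatives when several answers are correct, and geometric interpolation of likelihoods goes back to Chernoff [1952]. Our addition is the choice of laws, stopping times and weights.

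**Lemma 1.** *Consider a procedure achieving Goal PCS-PZ, and a sampling law under which the observations in step $t$ have a bounded, $\mathcal F_{t-1}$-measurable configuration of means $\nu(t)$. Let $L$ be its likelihood ratio relative to $\mathbb P_\mu$ at termination. Then $\mathbb E_\mu L\le1$.*

*Suppose also that $R$ is a stopping time and $\nu(t)=\nu$ for $t\le R$, where $\nu\in\mathrm{PZ}(\delta)$ is fixed and has System $i$ as its best. Then*
$$\mathbb E_\mu[L;\ K\ne i,\ T_i\le R]\le\alpha.$$

*Proof.* The likelihood ratio $L_t$ through step $t$ is a nonnegative martingale with $L_0=1$. Fatou's lemma gives $\mathbb E_\mu[L\mid\mathcal F_t]\le L_t$, which proves the first claim. The event $\{T_i=t\le R\}$ belongs to $\mathcal F_t$, and on it $L_t$ is the likelihood ratio of $\mathbb P_\nu$. Hence $\mathbb E_\mu[L;T_i=t\le R]\le\mathbb P_\nu(T_i=t)$. Summing over finite $t$ gives the bound $\mathbb P_\nu(K\ne i)\le\alpha$. □

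We use two further facts. First, changing the mean from $m$ to $m'$ on observations with information $n$ and sample mean $S/n$ adds
$$(m'-m)S-\tfrac12(m'^2-m^2)n\tag{1}$$
to the log-likelihood. Second, if $F,F_0$ are nonnegative and $F^\theta F_0^{1-\theta}\ge1$ on $\{K=j\}$, then Hölder's inequality gives
$$\mathbb P_\mu(K=j)\le\big(\mathbb E_\mu[F;K=j]\big)^\theta\big(\mathbb E_\mu F_0\big)^{1-\theta}.\tag{2}$$

*Proof of Theorem 1(a).* Choose units so that $\delta=1$. Then $0<\theta\le1$ and $\theta<\Delta$. By continuity, there is a level $z\in(\mu_j,\mu_{[k]})$ such that
$$\sum_\ell(\mu_\ell-z)^+=\theta+\rho(z-\mu_j).$$
Measure all observations and means from $z$. This is only a change of coordinates, and it preserves the preference zone. Put $a=-\mu_j>0$ and $H=\{\ell:\mu_\ell>0\}$. Then
$$\sum_{\ell\in H}\mu_\ell=\theta+\rho a,\qquad Q:=\sum_{\ell\in H}\mu_\ell^2+\rho a^2\ge(\Delta-a)^2+\rho a^2\ge\frac{\rho\Delta^2}{1+\rho}\ge\theta.\tag{3}$$

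**The likelihood ratios.** Define
$$A=\sum_{\ell\in H}\left(-\mu_\ell W_\ell+\tfrac12\mu_\ell^2\tau_\ell\right),\qquad U_i=W_i-\tfrac12\tau_i,\qquad\Gamma(t)=a\,n_j(t)\left(Y_j(t)+\tfrac a2\right).$$
By (1), these are the log-likelihood contributions of three changes:

- $A$ lowers every mean in $H$ to $0$.
- $U_i$ then raises the mean of System $i\in H$ from $0$ to $1$.
- $\Gamma(R)$ raises the mean of System $j$ from $-a$ to $0$ in steps $t\le R$ only.

After the first two changes, System $i$ leads every other system by at least $1$, whether or not the third change is made. For a stopping time $R$, put
$$M(R)=e^{A+\Gamma(R)^+}\le e^A+e^{A+\Gamma(R)}.$$
Applying Lemma 1 to each of the two terms gives, for $i\in H$,
$$\mathbb E_\mu M(R)\le2,\qquad\mathbb E_\mu[M(R)e^{U_i};\ K=j,\ T_i\le R]\le2\alpha.\tag{4}$$

On $\{K=j\}$, we also have
$$\Gamma(T_\ell)^+\ge\rho a\left(W_\ell+\tfrac a2\tau_\ell\right)\quad\text{for all }\ell\in H.\tag{5}$$
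Indeed, the right-hand side is $\rho a\tau_\ell(Y_\ell(T_\ell)+a/2)$. When this is positive, (D2) shows that it is at most $\Gamma(T_\ell)$.

**Case 1: $\rho a^2\ge1$.** The weights $w_i=\mu_i/(\theta+\rho a)$, $i\in H$, sum to one. Set
$$F_0=\sum_{i\in H}w_iM(T_i),\qquad F=\sum_{i\in H}w_iM(T_i)e^{U_i}.$$
On $\{K=j\}$, Jensen's inequality and (5) give
$$\begin{aligned}\theta\log F+(1-\theta)\log F_0&\ge A+\sum_{i\in H}w_i\left[(\theta+\rho a)W_i+\tfrac12(\rho a^2-\theta)\tau_i\right]\\&=\tfrac12\sum_{i\in H}\left[\mu_i^2+w_i(\rho a^2-\theta)\right]\tau_i\ \ge\ 0.\end{aligned}$$
By (2) and (4), $\mathbb P_\mu(K=j)\le2\alpha^\theta$.

**Case 2: $\rho a^2<1$.** Now the weights depend on the order of elimination. For $0<u\le\theta+\rho a$, define the stopping time
$$R_u=\inf\Big\{t:\sum_{\ell\in H:\,T_\ell\le t}\mu_\ell\ge u\Big\}.$$

On $\{K=j\}$, list the systems of $H$ in increasing order of $T_\ell$, breaking ties by increasing $\tau_\ell$ and then by index. By (D1), $\tau_\ell$ is nondecreasing along the list. In this order, partition $(0,\theta+\rho a]$ into consecutive left-open intervals $J_\ell$ of lengths $\mu_\ell$. Then $R_u=T_\ell$ for $u\in J_\ell$.

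Let $p_\ell$ be the length of $J_\ell\cap(0,\theta]$ and let $q_\ell=\mu_\ell-p_\ell$. These satisfy
$$\sum_{\ell\in H}p_\ell=\theta,\qquad\sum_{\ell\in H}q_\ell=\rho a,\qquad p_\ell\le\mu_\ell\mathbf 1\{T_\ell\le R_\theta\}.\tag{6}$$
Define
$$F_0=\frac1{\rho a}\int_\theta^{\theta+\rho a}M(R_u)\,du,\qquad F=F_0\sum_{i\in H}\frac{p_i}\theta e^{U_i},$$
with $F=0$ outside $\{K=j\}$. Since $R_\theta\le R_u$ throughout the integral, (4) and (6) imply
$$\mathbb E_\mu F_0\le2,\qquad\mathbb E_\mu[F;K=j]\le2\alpha\,(1+\rho a/\theta).\tag{7}$$

On $\{K=j\}$, Jensen's inequality and (5) give
$$\theta\log F+(1-\theta)\log F_0\ge A+\sum_{\ell\in H}q_\ell\left(W_\ell+\tfrac a2\tau_\ell\right)+\sum_{\ell\in H}p_\ell U_\ell=\tfrac12\sum_{\ell\in H}c_\ell\tau_\ell,\tag{8}$$
where $c_\ell=\mu_\ell^2+aq_\ell-p_\ell$. The terms in $W_\ell$ cancel because $p_\ell+q_\ell=\mu_\ell$.

Let $m$ be the system with $\theta\in J_m$. If $\ell$ precedes $m$, then $q_\ell=0$ and $p_\ell=\mu_\ell\le\theta\le1$, so $c_\ell\le0$. If $\ell$ follows $m$, then $p_\ell=0$, so $c_\ell\ge0$. Since the $\tau_\ell$ are nondecreasing along the list, (3) yields
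$$\sum_{\ell\in H}c_\ell\tau_\ell\ge\tau_m\sum_{\ell\in H}c_\ell=\tau_m(Q-\theta)\ge0.$$
Thus (2) applies. With (7) and Bernoulli's inequality,
$$\mathbb P_\mu(K=j)\le2(1+\rho a/\theta)^\theta\alpha^\theta\le2(1+\rho a)\alpha^\theta\le2(1+\sqrt\rho)\alpha^\theta.\qquad\square$$

*Proof of Theorem 1(b).* Use the same construction with $\rho=1$ and the value of $\theta$ in part (b). We still have $\theta<\Delta$, because $k\ge3$. The numbers $\mu_\ell$, $\ell\in H\cup\{j\}$, have sum $\theta$ and range $\Delta$, and there are at most $k$ of them. Decomposing their sum of squares about their average gives, in place of the inequality in (3),
$$Q\ge\frac{\Delta^2}2+\frac{\theta^2}k.\tag{9}$$

On $\{K=j\}$ we now have $n_j(T_\ell)=\tau_\ell$, so (5) holds without the positive part. We therefore redefine $M(R)=e^{A+\Gamma(R)}$, which removes the factors of $2$ from (4). Case 1 then gives $\mathbb P_\mu(K=j)\le\alpha^\theta$.

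In Case 2, where $a<1$, we also shift all means by a common amount in steps $t\le R_\theta$. Let $b_\ell=0$ for $\ell\in H\cup\{j\}$ and $b_\ell=\mu_\ell$ otherwise, and put
$$Z=\sum_{\ell=1}^k\big[S_\ell(R_\theta)-b_\ell n_\ell(R_\theta)\big],\qquad V=\sum_{\ell=1}^kn_\ell(R_\theta),\qquad D(s)=e^{sZ-s^2V/2}.$$
For $u\ge\theta$, (1) shows that a shift by $s$ multiplies the likelihood ratio $M(R_u)$ by $D(s)$. It multiplies $M(R_u)e^{U_i}$ by $D(s)e^{-sn_i(R_\theta)}$. The latter law still follows a fixed preference-zone configuration through step $R_\theta$, with System $i$ as its best. Also, $n_i(R_\theta)=\tau_i$ whenever $p_i>0$.

With $F_0$ defined as before from the new $M$, set
$$\tilde F_0=F_0\,D\!\left(\frac\theta k\right),\qquad\tilde F=F_0\,D\!\left(-\frac{1-\theta}k\right)\sum_{i\in H}\frac{p_i}\theta\,e^{U_i+(1-\theta)\tau_i/k}.$$
Lemma 1 with $R=R_\theta$, together with (6), gives
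$$\mathbb E_\mu\tilde F_0\le1,\qquad\mathbb E_\mu[\tilde F;K=j]\le\alpha(1+a/\theta).$$

Repeat the calculation in (8). The terms in $Z$ cancel, and on $\{K=j\}$ we obtain
$$2\big[\theta\log\tilde F+(1-\theta)\log\tilde F_0\big]\ge\sum_{\ell\in H}\tilde c_\ell\tau_\ell-\frac{\theta(1-\theta)}{k^2}V,\qquad\tilde c_\ell=c_\ell+\frac{2(1-\theta)}kp_\ell.\tag{10}$$
If $\ell$ precedes $m$, then $\tilde c_\ell\le\mu_\ell(\theta-1)(1-2/k)\le0$. If $\ell$ follows $m$, then $\tilde c_\ell\ge0$. Moreover $V\le k\tau_m$, since sampling is synchronous and $R_\theta=T_m$. By (9), the right-hand side of (10) is therefore at least
$$\tau_m\left[Q-\theta+\frac{\theta(1-\theta)}k\right]\ge\tau_m\left[\frac{\Delta^2}2-\theta\,\frac{k-1}k\right]\ge0.$$
Finally, (2) gives $\mathbb P_\mu(K=j)\le(1+a/\theta)^\theta\alpha^\theta\le(1+a)\alpha^\theta\le2\alpha^\theta$. □

Condition (D1) can be removed at the cost of a larger tolerance. Take $\theta=1$ in the proof of part (a). The identity in (3) gives $a\ge(\Delta-1)/(1+\rho)$, and Case 1 uses neither (D1) nor the bound on $Q$. Hence (D2) alone yields
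$$\mathbb P_\mu(K=j)\le2\alpha\quad\text{whenever}\quad\Delta\ge\left(1+\frac{1+\rho}{\sqrt\rho}\right)\delta.$$
This covers elimination from the bottom with equal sample sizes and unequal variances, taking $\rho=\min_i\sigma_i^2/\max_i\sigma_i^2$.

# 4 Monotone Stopping Rules

The procedures that force an exponent below one in Proposition 2 stop early *because* the leading systems look tied. We now exclude this behavior and obtain lifting with no loss.

In this section, observations are independent with Lebesgue densities $h(x)e^{\gamma x-\psi(\gamma)}$ from a regular one-parameter exponential family, parametrized by its mean. An example is the normal family with a common variance. Each step takes one observation from every system, and $S(t)$ denotes the vector of sums. The procedure stops at $T=\min\{t:S(t)\in C_t\}$, for given Borel sets $C_t$, and selects the largest sum. As before, $T$ is almost surely finite under every configuration.

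**Theorem 2.** *Such a procedure achieves Goal PGS if and only if it achieves Goal PCS-PZ with the same parameters, provided that*

*(M) each $C_t$ is invariant under permutations of the coordinates, and $y\in C_t$ whenever $x\in C_t$, $y\le x$ coordinatewise, and $\max_iy_i=\max_ix_i$.*

Condition (M) says that weakening the leader's rivals cannot prevent stopping. It holds for rules that stop when the gap between the top two sums reaches a time-dependent boundary. It also holds for the procedure $\mathscr P_B^*$ of Bechhofer et al. [1968], which stops when
$$\sum_i\exp\{-\delta(\max_\ell S_\ell(t)-S_i(t))/\sigma^2\}\le1/(1-\alpha).$$
Theorem 2 thus recovers the PGS guarantee of Sievers [1972] and Chiu [1977]. It extends that guarantee to every choice of thresholds or truncation that preserves Goal PCS-PZ; truncations of this kind were studied by Bechhofer and Goldsman [1987].

The proof combines a coupling with the classical device of interchanging two systems' data [Bahadur and Goodman, 1952, Gupta and Miescke, 1984].

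*Proof of Theorem 2.* Goal PGS always implies Goal PCS-PZ. For the converse, let System 1 be best and let $\mathcal B=\{i:\mu_i\le\mu_1-\delta\}$, which we may assume is nonempty. Following Eckman and Henderson, define $\mu^*\in\mathrm{PZ}(\delta)$ by $\mu_1^*=\mu_1$ and $\mu_i^*=\min\{\mu_i,\mu_1-\delta\}$ for $i\ne1$.

The family is stochastically increasing in its mean. A quantile coupling therefore gives $S^*(t)\le S(t)$ for all $t$, with identical observations for the systems in $\mathcal B\cup\{1\}$. Let $T^*$ and $K^*$ be the stopping time and selection for the starred data. Let $\lambda_t$ be the leader at step $t$ among $\mathcal B\cup\{1\}$; ties have probability zero.

If $K\in\mathcal B$, then $S(T)$ and $S^*(T)$ have the same maximum. Condition (M) then gives $T^*\le T$, and so
$$\{K\in\mathcal B\}\subseteq\{\lambda_{T\vee T^*}\ne1\}.\tag{11}$$

Fix $t$ and $j\in\mathcal B$, and put $E_t=\{T^*\le t<T\}$. Interchanging the first $t+1$ observations of Systems 1 and $j$ preserves $E_t$, by symmetry of the stopping sets. It maps
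$$E_t\cap\{\lambda_t=1,\lambda_{t+1}=j\}\quad\text{onto}\quad E_t\cap\{\lambda_t=j,\lambda_{t+1}=1\}.$$
Write $\gamma_i$ for the natural parameter of System $i$. On the first event, the interchange multiplies the density by
$$\exp\{(\gamma_1-\gamma_j)(S_j(t+1)-S_1(t+1))\}\ge1.$$
The second event is thus at least as likely as the first. Summing over $j$ gives
$$\mathbb P(E_t,\ \lambda_{t+1}\ne1)\le\mathbb P(E_t,\ \lambda_t\ne1).$$

Sum these inequalities over $t<N$. The indicators telescope, leaving
$$\mathbb P(\lambda_{(T\vee T^*)\wedge N}\ne1)\le\mathbb P(\lambda_{T^*\wedge N}\ne1).$$
Letting $N\to\infty$ and using (11), we conclude that
$$\mathbb P_\mu(K\in\mathcal B)\le\mathbb P(\lambda_{T^*}\ne1)\le\mathbb P(K^*\ne1)\le\alpha.\qquad\square$$

# 5 Conclusions and Future Work

An indifference-zone guarantee constrains a procedure in every configuration once its decisions respect the observed ranking and the winner is adequately sampled. For fixed $k$, among synchronous procedures satisfying (D2), the worst probability of a bad selection at the original tolerance is $\alpha^{k/(2k-2)+o(1)}$. Widening the tolerance by $\sqrt{2(k-1)/k}$ restores a bound of order $\alpha$, and no smaller factor does. Monotone stopping rules need no adjustment.

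We have not determined the best multiplicative constants in Theorem 1, the exact exponent for fixed $k$ under general allocation, or whether part (a) is sharp for $\rho>1$. Extending Theorem 1 to common random numbers and to non-normal observations is also left open.

# Appendix

Throughout, $\sigma_i=\delta=1$, and all potential observations are generated in advance. We use the bound $\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$.

## A.1 Proof of Proposition 1

Take a configuration in the preference zone. If the best system is discarded first, its first-stage mean is at most the average of the other two. The difference between these quantities has mean at least $1$ and variance $1/(2n)$, so this event has probability at most $e^{-n}$.

The difference between the best system's mean and a given rival's mean after $4n$ observations also has mean at least $1$ and variance $1/(2n)$. A union bound gives a total error probability of at most $3e^{-n}$.

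Now let $\mu=(1,2/5,0)$. Let $E$ be the event that System 1 is last after $3n$ observations and System 3 is ahead of System 2 after $4n$. On $E$, System 3 is selected.

Consider the law under which all first-stage means are $7/15$ and the second-stage means of Systems 2 and 3 are $1/5$. By symmetry, it gives $E$ probability $1/6$. The squared distance between the mean vectors of the observations under the two laws is
$$3n\,\frac{8^2+1^2+7^2}{15^2}+\frac{2n}{25}=\frac{8n}5.$$
The Neyman–Pearson lemma now gives
$$\mathbb P_\mu(E)\ge\Phi\left(\Phi^{-1}(1/6)-\sqrt{8n/5}\right)=e^{-4n/5+o(n)}.\qquad\square$$

## A.2 Proof of Proposition 2

Each procedure below either stops after its first stage or brings every sample size up to $N$. In both cases it selects the highest sample mean.

Suppose that throughout the preference zone, the probability of stopping early with an incorrect selection is at most $\beta$. Choose $N$ larger than the first-stage sample sizes and large enough that $(k-1)e^{-N/4}\le\beta$. Then Goal PCS-PZ holds with $\alpha=2\beta$. It remains to specify the first stages.

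**Part (a).** Suppose first that $\theta'=1$. Take one observation from each system and stop with probability $\beta$, independently of the data. In any fixed configuration, each system is then selected with probability at least a positive constant times $\alpha$.

Otherwise, take $n$ observations from each of Systems $1,\dots,k-1$ and $\lceil\rho n\rceil$ from System $k$. Stop if
$$0\le Y_k-Y_i\le1/n\quad\text{for all }i<k.$$
Conditions (D1) and (D2) hold, and an early stop selects System $k$.

In the preference zone, this selection is incorrect only if some $i<k$ is best. Stopping then requires that $Y_i$ exceed the pooled mean of all other observations by at most $1/n$. That difference has mean at least $1$ and variance at most $(k-1+\rho)/(n(k-2+\rho))$. We may therefore take
$$\beta=\exp\left\{-\frac n2\left(1-\frac1n\right)^2\frac{k-2+\rho}{k-1+\rho}\right\}.$$

Let $\mu_1=\Delta$ and $\mu_k=0$, and let all other means equal $c=\Delta/(1+\rho)$. The procedure stops if $Y_k\in[c,c+1/(2n)]$ and every other sample mean lies in $[c-1/(2n),c]$. Integrating the normal density over this box gives
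$$\mathbb P_\mu(K=k)\ge\exp\left\{-\frac n2\big[(\Delta-c)^2+\rho c^2\big]-O(\log n)\right\}.$$
Since $(\Delta-c)^2+\rho c^2=\rho\Delta^2/(1+\rho)$, the right-hand side is $\alpha^{\theta'+o(1)}$.

**Part (b).** Let $k=n+\lfloor e^{\kappa n/2}\rfloor$ and $\varepsilon=n^{-1/4}$. Take $n$ observations from every system and stop if
$$\max_{i\le k}Y_i-\min_{i\le n}Y_i\le\varepsilon.$$

Given a configuration in the preference zone, fix $n-1$ non-best systems among the first $n$. Stopping requires that the best system's sample mean exceed their average by at most $\varepsilon$. The difference has mean at least $1$ and variance $1/(n-1)$. Thus we may take $\beta=e^{-(n-1)(1-\varepsilon)^2/2}$, which gives $\alpha=e^{-n/2+o(n)}$ and $k=\alpha^{-\kappa+o(1)}$.

Now let $\mu_1=\Delta$, let $\mu_2=\dots=\mu_n=\Delta/2$, and let all other means be $0$. For $j>n$, let $E_j$ be the intersection of four independent events:

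1. $\Delta/2+\varepsilon/4<Y_j<\Delta/2+\varepsilon/2$;
2. $|Y_1-\Delta/2|\le\varepsilon/4$;
3. $|Y_i-\Delta/2|\le\varepsilon/4$ for $2\le i\le n$;
4. $Y_i\le\Delta/2$ for all $i>n$ other than $j$.

Each of the first two has probability $e^{-n\Delta^2/8+o(n)}$. The last two fail with probabilities at most $2ne^{-\sqrt n/32}$ and $ke^{-n\Delta^2/8}$, respectively. Both bounds tend to zero, the second because $\kappa<\Delta^2/4$.

On $E_j$, the procedure stops and selects $j$. The events $E_j$ are therefore disjoint, and
$$\mathbb P_\mu(\mu_K\le\mu_{[k]}-\Delta)\ge(k-n)\,e^{-n\Delta^2/4+o(n)}=k\,\alpha^{\Delta^2/2+o(1)}.\qquad\square$$
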